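# Nearly Linear Bit Complexity for Fourier Transforms on the Finite Classical Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Fourier transform on every finite linear, unitary, symplectic or orthogonal group $G$ can be computed, in suitable bases, to $b$ bits of precision by a Boolean circuit of size $|G|^{1+o(1)}b^2$. The bound is uniform in the dimension and the field, holds also for the inverse transform, and does not involve the exponent of matrix multiplication. In fixed dimension the overhead is polylogarithmic. For the simple groups of exceptional Lie type in characteristic at least $7$ we reach the same exponent of $|G|$, provided each representation may be written in a slightly larger space. The circuits are nonuniform and use $p$-adic arithmetic, so the results concern bit complexity and not the number of complex arithmetic operations.

## 1. Introduction

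The algorithm of Cooley and Tukey [CT] and its variants compute a discrete Fourier transform of length $N$ in $O(N\log N)$ operations. On a finite group $G$ the corresponding task is to compute the matrices
$$\hat f(\rho)=\sum_{g\in G}f(g)\rho(g)$$
for all $\rho$ in a complete set of irreducible representations. Input and output each have $|G|$ entries, and the main question of the subject is whether the cost can be brought close to $|G|$.

This has long been known for symmetric groups [Cl] and supersolvable groups [Ba]. Groups of Lie type have been the main obstacle. Maslen and Rockmore [MR] treated them by separation of variables along a chain of subgroups. Maslen, Rockmore and Wolff [MRW] recast that method in terms of Bratteli diagrams and gave a bound of order $(4q)^m|G|$ for $G=GL_m(q)$. Such methods lose powers of $q$, because the indices in the chain are large. Hsu and Umans [HU] obtained $O(|G|^{\omega/2+\varepsilon})$ for groups of Lie type, where $\omega$ is the exponent of matrix multiplication, and Umans [Um] extended this to all finite groups. The announced bound $\omega\le 9/4$ [OA] gives the exponent $9/8$. Both [HU] and [Um] ask whether $\omega$ can be removed. Cheng [Ch] has recently removed it for solvable groups and for $SL_2(q)$.

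We remove it for all classical groups, when the cost is measured in bit operations. By a *classical group* we mean one of $GL_m(q)$, $SL_m(q)$, $U_m(q)$, $SU_m(q)$, $Sp_{2m}(q)$, $SO_m(q)$, $\mathrm{Spin}_m(q)$, or one of the associated simple groups. Quadratic forms of either type are allowed, and $SO_m$ denotes the connected algebraic group in every characteristic. Let $B(G;b)$ be the size of Boolean circuit needed to compute both the Fourier transform and its inverse to precision $b$, minimized over complete sets of irreducible unitary matrix representations.

**Theorem 1.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every classical group satisfies*
$$B(G;b)\le C_\varepsilon|G|^{1+\varepsilon}b^2 .$$

**Theorem 1.2.** *For classical groups with $m$ fixed, $B(G;b)\le C_m|G|(\log 2q)^{C_m}b^2$.*

For the exceptional groups we need a small amount of padding.

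**Theorem 1.3.** *Let $\varepsilon>0$. Let $S$ be one of the simple groups $G_2(q)$, ${}^3D_4(q)$, $F_4(q)$, $E_6(q)$, ${}^2E_6(q)$, $E_7(q)$, $E_8(q)$, in characteristic at least $7$. The space of each irreducible unitary representation $\rho$, of degree $d_\rho$, has an isometric embedding $\iota_\rho$ into $\mathbb C^{\lceil(1+\varepsilon)d_\rho\rceil}$ such that the map*
$$f\mapsto\big(\iota_\rho\,\hat f(\rho)\,\iota_\rho^*\big)_\rho$$
*and a left inverse are computed to precision $b$ by Boolean circuits of size $C_\varepsilon|S|^{1+\varepsilon}b^3$.*

The padded transform still turns convolution into matrix multiplication and satisfies the Plancherel formula.

The earlier bounds quoted above count complex arithmetic operations, and we know of no better published exponents in the Boolean model. As is usual in this subject, data depending only on the group and the precision are precomputed for free. Our circuits recover integers from their residues modulo a power of the characteristic, so they do not bound the arithmetic complexity $C(G)$ of [MRW]. In this respect they resemble the Kedlaya–Umans algorithm for modular composition [KU].

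We keep the subgroup chains and Gel'fand–Tsetlin bases of [MRW], but in fixed dimension we do not climb the chain one step at a time. Up to a bounded ambiguity, a pair of paths in the Bratteli diagram is labelled by a character of a product of abelian groups, and this product has about $|G|$ elements. After an abelian Fourier transform in these labels, the problem becomes one about matrices whose entries count solutions of polynomial equations. Modulo a prime power, these matrices admit a divide-and-conquer algorithm.

Section 2 fixes notation. Section 3 describes the method and proves a general criterion, and Section 4 applies it to prove the three theorems. Two technical ingredients are postponed: the bounds on branching multiplicities to Section 5, and the algorithm for counting matrices to Section 6.

## 2. Background

### 2.1. Bit complexity

A Boolean circuit *applies a complex matrix $A$ to precision $b$* if it returns every coordinate of $Av$ with error at most $2^{-b}$. Here the real and imaginary parts of the coordinates of $v$ are $b$-bit binary fractions in $[-1,1]$.

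Throughout, $q$ is a power of the prime $p$, and $\psi$ is a nontrivial additive character of $\mathbb F_q$. Except in Section 4.4 the rank of the group is fixed, and *bounded* means bounded independently of $p$ and $q$. We may then assume that $q$ is large. The notation $\tilde O$ hides bounded powers of $\log q$.

**Definition 2.1.** A matrix is **$n$-fast** if it has $\tilde O(q^n)$ rows and columns, its norm is at most $\exp\tilde O(1)$, and both it and its adjoint can be applied to precision $b$ with $\tilde O(q^n)b^2$ gates.

A matrix of this size and norm with $\tilde O(q^n)$ nonzero entries is $n$-fast. The class of $n$-fast matrices is closed under complex conjugation, submatrices, block matrices with $\tilde O(1)$ blocks, and products of $\tilde O(1)$ factors. For products, carry $\tilde O(1)$ guard bits. The tensor product of an $n$-fast and an $n'$-fast matrix is $(n+n')$-fast. By [Bl] and [CT], the character table of an abelian group of order $O(q^n)$ with boundedly many generators is $n$-fast.

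### 2.2. Adapted bases and Bratteli diagrams

We identify functions on $G$ with elements of $\mathbb C[G]$, and give $\mathbb C[G]$ the inner product in which $G$ is orthonormal. The primitive central idempotent of $\sigma\in\operatorname{Irr}(G)$ is $e_\sigma=\sigma(1)\bar\sigma/|G|$. Inner products and norms of characters are normalized as usual.

The Bratteli diagram of a chain $G=G_\ell>\dots>G_0=1$ has the vertices $\operatorname{Irr}(G_i)$ at level $i$, and its edge multiplicities are the restriction multiplicities. A representation adapted to the chain has an orthonormal basis indexed by paths from the root [MRW, §2]. For a sequence $P=(\sigma_1,\dots,\sigma_{\ell-1})$ with $\sigma_i\in\operatorname{Irr}(G_i)$, put
$$E_P=e_{\sigma_1}\cdots e_{\sigma_{\ell-1}}.$$
The factors commute. In any irreducible representation of $G$, the element $E_P$ projects orthogonally onto the span of the paths through these vertices.

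### 2.3. Finite reductive groups

Algebraic groups over $\mathbb F_q$ are written in boldface, and their groups of rational points in ordinary type. Let $\mathbf G$ be connected reductive of rank $r$, with Weyl group $W$. Put $K_h=\sum_{x\in G}xhx^{-1}$. We use the following facts about the Deligne–Lusztig characters $R_T^\theta$. A general reference is [GM].

**(R1)** [DL, Theorem 4.2] Let $\mathbf M_t$ be the connected centralizer of $t$, and let $Q$ denote a Green function. Then
$$R_T^\theta=\sum_{t\in T}\frac{\theta(t)}{|M_t|}\sum_{u\in M_t\text{ unipotent}}Q_T^{M_t}(u)\,K_{tu}.$$
There are boundedly many classes of maximal tori. For each torus there are boundedly many groups $M_t$, and each has boundedly many unipotent classes.

**(R2)** [DL, §§5–7] The $R_T^\theta$ for nonconjugate pairs $(\mathbf T,\theta)$ are orthogonal, with squared norms between $1$ and $|W|$. Their span contains the regular character. A geometric conjugacy class contains boundedly many $G$-classes of pairs, and the characters of different geometric classes have no common constituent. Thus $\operatorname{Irr}(G)$ is partitioned into *series* of bounded size.

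**(R3)** [DL, Theorem 6.9] We have $|G|^{-1}\sum_uQ_T^G(u)^2\le|W|/|T|$. Also $\dim C_{\mathbf G}(u)=r+2d(u)$ for unipotent $u$ [Sp]. Here $d(g)$ denotes the dimension of the variety of Borel subgroups containing $g$.

**(R4)** [L1, 4.23 and 4.26] If the centre of $\mathbf G$ is connected, each series is partitioned into *families*. The span of the $R_T^\theta$ has a basis in which each member involves the characters of only one family. The degrees of the characters in one family have bounded ratios.

## 3. The Idempotent Approach

The method has three steps.

1. Express the central idempotents of each group in the chain through counting functions and abelian Fourier transforms.
2. Multiply these expressions along pairs of paths, and add up the number of parameters.
3. If the total is $\dim\mathbf G$, evaluate all the counting functions at once.

**Definition 3.1.** An **algebraic set** is the set of $\mathbb F_q$-solutions of boundedly many equations of bounded degree in boundedly many variables. The coefficients are arbitrary. A **counting function** on an algebraic set $X$ is a function $x\mapsto\#\{z:(x,z)\in Z\}$ with $Z$ algebraic. A **counting matrix** is a counting function on a product $Y\times X$.

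Counting functions are closed under products, under substitution of polynomial maps of bounded degree, and under summation of some variables over an algebraic set.

All our groups and subgroups are algebraic sets of matrices. Over $\bar{\mathbb F}_q$ they are conjugate to standard groups defined in bounded degree, and their equations can be expanded in a basis over $\mathbb F_q$. We record $g^{-1}$ together with $g$, so that inversion is polynomial.

**Proposition 3.2.** *If $n\ge1$ and $|X|,|Y|=O(q^n)$, then every counting matrix on $Y\times X$ is $n$-fast.*

The proof is given in Section 6.

**Definition 3.3.** A family $(E_i)$ in $\mathbb C[G]$ has **width $n$** if the matrix $(E_i(g))_{i,g}$ is a product $FA$, where $F$ is $n$-fast and $A$ is a vertical stack of $\tilde O(1)$ counting matrices on sets $Y\times G$ with $|Y|=O(q^n)$.

Width is an upper bound, and is unchanged on passing to a larger group.

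**Lemma 3.4.**

1. *Width $n$ is preserved by subfamilies, unions of $\tilde O(1)$ families, complex conjugation, and the application of an $n$-fast matrix to the index. It is also preserved by $E\mapsto\sum_{x\in G}xEx^{-1}$.*
2. *If $(E_i)$ and $(E'_j)$ have widths $n$ and $n'$, then $(E_iE'_j)_{i,j}$ has width $n+n'$.*
3. *If $(E_i)$ has width $n\geq 1$ and $|G|=O(q^n)$, then the matrix $(E_i(g))$ is $n$-fast.*

*Proof.* Part 1 follows from the closure properties above. For part 2, the convolution $\sum_hA(y,h)A'(y',h^{-1}g)$ is a counting function of $(y,y',g)$, and the coefficient matrix is $F\otimes F'$. Part 3 follows from Proposition 3.2. ∎

The next lemma resolves bounded ambiguities without explicit formulas for the representations.

**Lemma 3.5.** *Suppose we are given $q^{O(1)}$ subspaces of $\mathbb C[G]$, each of bounded dimension. There is a family $a_1,\dots,a_L$ of width $0$, with $L=O(\log q)$, such that every vector $v$ in any given subspace $V$ can be written*
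$$v=\sum_lc_l\operatorname{pr}_V(a_l),\qquad |c_l|\le q^{O(1)}\|v\|,$$
*where $\operatorname{pr}_V$ is the orthogonal projection.*

*Proof.* Take a uniformly random polynomial $H$ of degree at most $3$ in the coordinates of $G$, and put
$$a(g)=\#\{z\in\mathbb F_q:z^2+z=H(g)\}-1 .$$
The values $a(g)\in\{0,\pm1\}$ are $4$-wise independent, with mean $0$ and variance at least $2/3$. For a unit vector $\phi$, the variable $Z=\langle a,\phi\rangle$ therefore satisfies $\mathbb E|Z|^2\ge2/3$ and $\mathbb E|Z|^4\le4$. By the Paley–Zygmund inequality, $|Z|\ge1/2$ with probability at least $1/36$.

Let $s=\dim V$, and take $s$ independent samples. With probability at least $36^{-s}$, each of their projections to $V$ is at distance at least $1/2$ from the span of the preceding ones. These projections have norm at most $|G|^{1/2}$, so Cramer's rule gives the required coefficients. With $O(\log q)$ independent repetitions, there is a positive probability of succeeding for every $V$. ∎

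**Corollary 3.6.** *Suppose disjoint subsets $\mathcal E\subseteq\operatorname{Irr}(G)$ have bounded size, and the idempotents $e_{\mathcal E}=\sum_{\sigma\in\mathcal E}e_\sigma$ form a family of width $n$. Then the $e_\sigma$, for $\sigma$ in these subsets, form a family of width $n$.*

*Proof.* The projection of $a$ onto the span of the $e_\sigma$ with $\sigma\in\mathcal E$ is $e_{\mathcal E}|G|^{-1}\sum_xxax^{-1}$. Apply Lemmas 3.5 and 3.4. ∎

**Theorem 3.7.** *Let $G=G_\ell>\dots>G_0=1$ be a chain of bounded length, whose members are algebraic sets. Suppose that*

1. *the edge multiplicities of its Bratteli diagram are bounded;*
2. *the primitive central idempotents of $G_i$ form a family of width $r_i$;*
3. *$|G|=O(q^n)$, where $n=r_\ell+2(r_1+\dots+r_{\ell-1})\geq 1$.*

*Then the Fourier transform and its inverse are $n$-fast, for every complete set of irreducible unitary representations adapted to the chain.*

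*Proof.* Consider the spaces $V_{\rho,P,Q}=e_\rho E_P\,\mathbb C[G]\,E_Q$. The dimension of such a space is the number of pairs of paths to $\rho$ with vertex sequences $P$ and $Q$. This is bounded by hypothesis 1. The orthogonal projection onto the space is $a\mapsto e_\rho E_PaE_Q$.

Choose $a_1,\dots,a_L$ by Lemma 3.5. By Lemma 3.4, the family
$$\big(e_\rho E_P\,a_l\,E_Q\big)_{\rho,P,Q,l}$$
has width $n$. Each conjugate matrix coefficient $\bar\rho_{jk}$ lies in one of the spaces $V_{\rho,P,Q}$. It is therefore a combination of $L$ members of this family, with coefficients of size $q^{O(1)}$. There are $|G|=O(q^n)$ matrix coefficients, so they too form a family of width $n$.

By Lemma 3.4(3) the Fourier matrix is $n$-fast. Its inverse is its adjoint times a diagonal matrix with entries $d_\rho/|G|$. ∎

## 4. The Complexity of Fourier Transforms on Groups of Lie Type

### 4.1. Central idempotents

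**Lemma 4.1.** *If $\mathbf G$ is connected reductive of rank $r$, the primitive central idempotents of $G$ have width $r$.*

*Proof.* Group the terms of (R1) by unipotent classes of $M_t$. This gives
$$R_T^\theta=\sum_{t\in T}\theta(t)\sum_{u\in\mathcal U}w(t,u)K_{tu},\tag{1}$$
where $\mathcal U$ is a bounded set depending on $T$, and $|w(t,u)|\le q^{O(1)}$. For fixed $u$, the function $K_{tu}(g)$ is a counting matrix on $T\times G$. Formula (1) applies a sparse matrix and then the character table of $T$. So the $R_T^\theta$ have width $r$.

Let $\mathcal E$ be a series. By (R2), the part of the regular character belonging to $\mathcal E$ is a combination of boundedly many $R_T^\theta$, with coefficients of size $q^{O(1)}$. Hence the $e_{\mathcal E}$ have width $r$, and Corollary 3.6 applies. ∎

### 4.2. Linear, unitary and orthogonal groups

We use the chains
$$GL_m>GL_{m-1}>\dots>GL_1>1,\qquad SL_m>GL_{m-1}>\dots>GL_1>1,$$
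$$SO_m>SO_{m-1}>\dots>SO_2>1,$$
together with the unitary forms of the first two and, for odd $q$, the spin form of the third. In the second chain $h\in GL_{m-1}$ is embedded as $\operatorname{diag}(h,\det h^{-1})$. For even $q$, the finite groups $\mathrm{Spin}_m(q)$ and $SO_m(q)$ are isomorphic.

**Theorem 4.2** (cf. Theorem 1.2). *For unitary representations adapted to any of these chains, the Fourier transform and its inverse are $(\dim\mathbf G)$-fast.*

*Proof.* The edge multiplicities are bounded by Lemma 5.3 below. By Lemma 4.1, the number $n$ in Theorem 3.7 is, respectively,
$$m+2\sum_{i<m}i=m^2,\qquad m-1+2\sum_{i<m}i=m^2-1,\qquad \Big\lfloor\frac m2\Big\rfloor+2\sum_{i<m}\Big\lfloor\frac i2\Big\rfloor=\binom m2 .$$
In each case this is $\dim\mathbf G$. ∎

### 4.3. Symplectic groups

For even $q$ we have $Sp_{2m}(q)\cong SO_{2m+1}(q)$, so let $q$ be odd. Let $V_k=V_{k-1}\perp\langle v_k,v_k'\rangle$ be symplectic of dimension $2k$, and put $S_k=Sp(V_k)$. The stabilizer of $v_{k+1}$ in $S_{k+1}$ is the Jacobi group $J_k=S_k\ltimes H_k$. Here $H_k=V_k\times\mathbb F_q$ is the Heisenberg group, with centre $Z\cong\mathbb F_q$. We use the chain
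$$S_m>J_{m-1}>S_{m-1}>\dots>S_1>J_0>S_0=1.\tag{2}$$

For $c\ne0$ let $\omega_c$ be the Weil character of $J_k$ with central character $z\mapsto\psi(cz)$, and let $\omega_0$ be the trivial character. We need two properties for $c\ne0$ [Ge]. The restriction of $\omega_c$ to $S_k$ depends only on the square class of $c$. Also, $|\omega_c(h)|^2$ is the number of fixed points of $h$ in the affine action of $J_k$ on $V_k$.

By Clifford theory, $\operatorname{Irr}(J_k)$ consists of

- **(a)** the characters $\sigma\omega_c$, with $\sigma\in\operatorname{Irr}(S_k)$ and $c\in\mathbb F_q$;
- **(b)** for $k\ge1$, the characters induced from $\tau\eta$ on $J_{k-1}\ltimes H_k$, with $\tau\in\operatorname{Irr}(J_{k-1})$ and $\eta(v,z)=\psi(\langle v_k,v\rangle)$.

**Lemma 4.3.** *The primitive central idempotents of $J_k$ have width $k+1$.*

*Proof.* In case (a) with $c=0$, the idempotent is $e_\sigma$ times the average of the elements of $H_k$. This family has width $k$.

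Let $c\ne0$. By the fixed point formula, $\omega_c$ vanishes off the conjugates of $S_k\times Z$. Write $K^J$ for the sums $K$ formed in $J_k$. For $s\in S_k$ and $z\in Z$, the restriction of $K^J_{sz}$ to $S_k\times Z$ is $q\,|\ker(s-1)|\,K_s\,z$. So (1) gives
$$R_T^\theta\,\omega_c=\sum_{t\in T}\sum_{z\in Z}\theta(t)\psi(cz)\sum_{u\in\mathcal U}\frac{w(t,u)\,\omega_c(tu)}{q\,|\ker(tu-1)|}\,K^J_{tuz},$$
where the product on the left is pointwise. For each square class of $c$, this applies a sparse matrix and then part of the character table of $T\times Z$. These functions thus have width $k+1$. As in Lemma 4.1, so do the idempotents of the sets $\{\sigma\omega_c:\sigma\in\mathcal E\}$, and Corollary 3.6 applies.

In case (b) the induced character is irreducible, so its idempotent is
$$|J_{k-1}H_k|^{-1}\sum_{x\in J_k}x\,e_\tau e_\eta\,x^{-1}.$$
The $e_\tau$ have width $k$ by induction. The element $e_\eta$ has width $1$, since it is a combination of the indicator functions of the $q$ sets $\{(v,z):\langle v_k,v\rangle=a\}$. Lemma 3.4 completes the proof. ∎

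**Theorem 4.4** (cf. Theorem 1.2). *For odd $q$ and unitary representations adapted to (2), the Fourier transform on $Sp_{2m}(q)$ and its inverse are $(2m^2+m)$-fast.*

*Proof.* Apply Theorem 3.7 with Lemmas 4.1, 4.3 and 5.4. Here $n=m+2\sum_{k=0}^{m-1}(2k+1)=2m^2+m=\dim\mathbf{Sp}_{2m}$. ∎

*Proof of Theorem 1.2.* We have $q^{\dim\mathbf G}=O(|G|)$, so only the simple groups remain. Each is a quotient of a group already treated by a central subgroup of order at most $\max(m,4)$. Up to a scalar, its Fourier matrix and inverse Fourier matrix are submatrices of those of the covering group. ∎

### 4.4. Large dimension

When $m$ is large a factor $q^{O(m)}$ is harmless, and the original separation of variables method [MR] suffices. The implied constants in this subsection are absolute.

*Proof of Theorem 1.1.* As above, we may leave aside the simple quotients. Write the natural module as $V_0\perp P_1\perp\dots\perp P_\ell$, with hyperbolic planes $P_i$ and $\dim V_0\le2$. In the linear case use a direct sum of lines. Let $G_i$ be the group of the same kind on $V_0\perp P_1\perp\dots\perp P_i$. Put $A_2=G_2$, and for $i\ge3$ let $A_i$ be the group of the same kind on $P_{i-1}\perp P_i$.

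The $A_i$ contain the simple root subgroups and representatives of the simple reflections. The standard maximal torus is the product of its intersections with them. By the Bruhat decomposition, every element of $G_j$ is therefore a product of $\ell^{O(1)}$ elements of $A_2\cup\dots\cup A_j$.

Use unitary representations adapted to $G_\ell>\dots>G_2>1$. For $i\ge4$, the group $A_i$ lies in $G_i$ and centralizes $G_{i-2}$. By Schur's lemma its matrices have at most $[G_i:G_{i-2}]=q^{O(\ell)}$ nonzero entries per row. For $i\le3$ they have at most $|G_3|=q^{O(1)}$.

The transform on $G_j$ is obtained from $[G_j:G_{j-1}]=q^{O(\ell)}$ transforms on $G_{j-1}$ by multiplying by coset representatives and adding [MRW, Lemma 3.1]. Hence the Fourier matrix of $G$ is a product of $\ell^{O(1)}$ matrices, each with $|G|q^{O(\ell)}$ nonzero entries of modulus at most $1$. Carrying $(\ell\log q)^{O(1)}$ guard bits, we obtain
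$$B(G;b)\le|G|\,q^{O(\ell)}\,b^2 .$$
Since $|G|=q^{\Omega(\ell^2)}$, this proves the theorem for $\ell\ge\ell_0(\varepsilon)$. Theorem 1.2 covers the smaller values of $\ell$. ∎

### 4.5. Exceptional groups

Here we do not have a chain satisfying Theorem 3.7. We replace the path idempotents by generalized Gelfand–Graev idempotents, and the Gel'fand–Tsetlin basis by a frame. Constants may depend on $\varepsilon$, and we assume $\varepsilon<1$.

*Proof of Theorem 1.3.* Let $\mathbf G$ be the simply connected group with $S=G/Z(G)$. Let it have rank $r$ and $\nu$ positive roots, so that $\dim\mathbf G=r+2\nu$. We work on $G$ with the representations that factor through $S$. The trivial representation is treated directly.

*Step 1: subspaces of bounded dimension.* Every irreducible character of the adjoint group occurs with bounded nonzero multiplicity in some generalized Gelfand–Graev representation. This is [L2, Theorem 11.2], extended to good characteristic in [Ta, Theorem 14.10 and §15]. These representations are indexed by the boundedly many unipotent classes.

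We recall their form. There is a rational cocharacter $\gamma$, and $\mathbf U_i$ denotes the product of the root subgroups of $\gamma$-weight at least $i$. A linear form $\lambda$ on $\mathbf U_2/\mathbf U_3$ defines, through commutators, a symplectic form on $\mathbf U_1/\mathbf U_2$. Let $\mathbf U$ be the preimage of a rational Lagrangian subspace. In root coordinates, $\mathbf U/\ker\lambda$ has the law
$$(x,z)(x',z')=(x+x',\,z+z'+\beta(x,x')),$$
with $\beta$ symmetric and bilinear. Extend $\lambda$ to $\mathbf U$ by $z-\beta(x,x)/2$. This is the only extension of $\gamma$-weight $2$, so it is rational. The representation is induced from the character $\psi\circ\lambda$ of $U$. In particular $U$ and $\lambda$ are defined in bounded degree, and conjugation by $\gamma(t)$ multiplies $\lambda$ by $t^2$.

Restrict to $S$, and allow the conjugates of $(U,\lambda)$ by representatives of the boundedly many cosets of $S$ in the adjoint group. Lift these pairs to $G$. We can then assign each nontrivial $\rho$ to one of boundedly many pairs, in such a way that
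$$e_c=|U|^{-1}\sum_{u\in U}\psi(-c\lambda(u))\,u$$
has bounded nonzero rank on $\rho$ for every nonzero square $c$. We have $\lambda\ne0$, because otherwise $U=1$, whereas $d_\rho\to\infty$ with $q$. It suffices to treat the representations assigned to one pair.

Choose unit vectors $v_{\rho,c}$ in the images of the $\rho(e_c)$. For fixed $\rho$ they are orthogonal. Let $E_{\rho,c,c'}\in\mathbb C[G]$ act as $v_{\rho,c}v_{\rho,c'}^*$ on $\rho$ and as zero on the other irreducibles. It lies in $e_\rho e_c\mathbb C[G]e_{c'}$, which has bounded dimension. The $e_c$ have width $1$. By Lemmas 3.4, 3.5 and 4.1, the $E_{\rho,c,c'}$ have width $r+2$.

Let $Y,Y'\subseteq G$ be algebraic sets of size $O(q^{\nu-1})$. The elements $gE_{\rho,c,c'}g'^{-1}$, with $g\in Y$ and $g'\in Y'$, have width $r+2\nu$. By Lemma 3.4(3) and the Plancherel formula, the map
$$f\mapsto\Big((\rho(g)v_{\rho,c})^*\,\hat f(\rho)\,\rho(g')v_{\rho,c'}\Big)_{\rho,c,c',g,g'}\tag{3}$$
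is $(\dim\mathbf G)$-fast.

*Step 2: frames.* Put $L=\lceil q^\varepsilon\rceil$, and fix an integer $k>\dim\mathbf G/\varepsilon$. Choose $Y_1,\dots,Y_L$ independently, each as the zero set in $G$ of $\dim\mathbf G-\nu+1$ random polynomials of degree at most $2k$. The events $g\in Y_l$ are $2k$-wise independent. By Chebyshev's inequality, all the $Y_l$ have size $O(q^{\nu-1})$ with probability $1-o(1)$. Put
$$\Sigma_\rho=\sum_l\sum_{g\in Y_l}\rho(g)\Big(\sum_cv_{\rho,c}v_{\rho,c}^*\Big)\rho(g)^{-1}.$$
Each summand is a projection of rank $(q-1)/2$. By Schur's lemma $\mathbb E\Sigma_\rho$ is a scalar $\mu_\rho$. Lemma 5.1 at $g=1$ gives $d_\rho=O(q^\nu)$, so $\mu_\rho=\Omega(L)$.

The moment $\mathbb E\operatorname{tr}(\Sigma_\rho-\mu_\rho)^{2k}$ is the same as for fully independent events. Integrating the matrix Bernstein inequality [Tr, Theorem 1.4] bounds it by $O(d_\rho^2\mu_\rho^k)$. Hence the probability that $\|\Sigma_\rho-\mu_\rho\|>\mu_\rho/2$ for some $\rho$ is $O(|G|L^{-k})=o(1)$. Fix sets $Y_l$ for which neither failure occurs.

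The theorem of Batson, Spielman and Srivastava [BSS, Theorem 3.1], whose proof is the same over $\mathbb C$, approximates a sum of positive rank-one matrices of order $d$ by a reweighted sum of at most $\lceil(1+\varepsilon)d\rceil$ of them. The approximation is within a factor depending only on $\varepsilon$. Apply it to $\Sigma_\rho$. We get a matrix $A_\rho$ with $\lceil(1+\varepsilon)d_\rho\rceil$ rows, each a multiple of some $(\rho(g)v_{\rho,c})^*$, such that $\delta\le A_\rho^*A_\rho\le1$. Here $\delta=\delta(\varepsilon)>0$.

*Step 3: correction to an isometry.* Define
$$\Phi f=\Big(\sqrt{d_\rho/|G|}\;A_\rho\hat f(\rho)A_\rho^*\Big)_\rho .$$
Using (3) for all pairs $Y_l,Y_{l'}$, we can apply $\Phi$ and $\Phi^*$ with $\tilde O(L^2|G|)b^2$ gates. The operator $\Phi^*\Phi$ multiplies $\hat f(\rho)$ on both sides by $A_\rho^*A_\rho$, so its nonzero eigenvalues lie in $[\delta^2,1]$.

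Put $\iota_\rho=A_\rho(A_\rho^*A_\rho)^{-1/2}$. Replacing $A_\rho$ by $\iota_\rho$ in the definition of $\Phi$ gives the partial isometry
$$\Psi=\sum_{i\ge0}\binom{2i}{i}4^{-i}\,\Phi\,(1-\Phi^*\Phi)^i .$$
It suffices to take $O(b+\log q)$ terms. Rounding errors are not amplified by the iteration, since $\|1-\Phi^*\Phi\|\le1$. Thus $\Psi$ and $\Psi^*$ cost $\tilde O(L^2|G|)b^3=O(|S|^{1+\varepsilon}b^3)$ gates. After rescaling, the maps $\Psi$ for all pairs $(U,\lambda)$ give the transform, and their adjoints give a left inverse. ∎

## 5. Multiplicity Counts

Multiplicities for spherical pairs over finite fields were bounded by Aizenbud and Avni [AA] in type $A$, and by Shechter [Sh] for reductive group schemes over $\mathbb Z$. We also need twisted forms and Jacobi groups, so we give a direct argument in the same spirit.

**Lemma 5.1.** *Let $\mathbf G$ be connected reductive and $\chi\in\operatorname{Irr}(G)$. There is a combination $\Xi_\chi$ of irreducible characters with nonnegative coefficients, in which $\chi$ has coefficient at least $1$, such that $|\Xi_\chi(g)|=O(q^{d(g)})$ for all $g$.*

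*Proof.* Let $g=su$ be the Jordan decomposition, and put $\mathbf M=\mathbf M_s$. Applying (R3) to $\mathbf M$ gives
$$Q_T^M(u)^2\le|W|\,|C_M(u)|/|T|=O(q^{2d(g)}).$$
Here we use that the flag variety of $\mathbf M$ embeds equivariantly in the variety of Borel subgroups of $\mathbf G$ containing $s$. At most $|W|^2|M|$ elements of $G$ conjugate $s$ into a given torus. So (R1) gives $|R_T^\theta(g)|=O(q^{d(g)})$. It therefore suffices to find $\Xi_\chi$ as a combination of boundedly many $R_T^\theta$ with bounded coefficients.

Suppose the centre is connected, and let $\mathcal F$ be the family of $\chi$. Take
$$\Xi_\chi=\chi(1)^{-1}\sum_{\phi\in\mathcal F}\phi(1)\phi .$$
This is a multiple of the projection of the regular character to $\mathcal F$. By (R2) and (R4) it has bounded norm and lies in the span of the $R_T^\theta$ of one series. Orthogonality bounds the coefficients.

In general, take a regular embedding $\mathbf G\to\tilde{\mathbf G}$ and a character $\tilde\chi$ lying above $\chi$, and restrict $\Xi_{\tilde\chi}$. Deligne–Lusztig characters of $\tilde G$ restrict to Deligne–Lusztig characters of $G$ [GM]. ∎

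**Lemma 5.2.** *Let a connected linear algebraic group $\mathbf H$ over $\mathbb F_q$ act, over $\bar{\mathbb F}_q$, on a variety $\mathbf X$ with finitely many orbits. Suppose all these data are defined in bounded degree and boundedly many variables. Then*
$$\sum_{h\in H}q^{\dim\mathbf X^h}=O(|H|),$$
*where an empty fixed set contributes zero.*

*Proof.* The variety $\{(h,x):hx=x\}$ has dimension $\dim\mathbf H$, since this holds over each orbit. So the set of $h$ with $\dim\mathbf X^h=a$ has dimension at most $\dim\mathbf H-a$. By quantifier elimination this set is constructible of bounded complexity. It therefore has $O(q^{\dim\mathbf H-a})$ rational points. Sum over $a$, and use $|H|\ge(q-1)^{\dim\mathbf H}$. ∎

We write $\mathcal B_{\mathbf G}$ for the flag variety of $\mathbf G$. Recall that a torus acting diagonally on an affine space by linearly independent characters has finitely many orbits.

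**Lemma 5.3.** *The chains of Section 4.2 have bounded edge multiplicities.*

*Proof.* The smallest nontrivial group in each chain is abelian, so consider any other step $G>H$. For irreducible characters $\chi$ of $G$ and $\sigma$ of $H$, positivity gives $\langle\chi,\sigma\rangle_H\le\langle\Xi_\chi,\Xi_\sigma\rangle_H$. By Lemmas 5.1 and 5.2, it suffices that $\mathbf H$ have finitely many orbits on $\mathcal B_{\mathbf G}\times\mathcal B_{\mathbf H}$. This condition is geometric and is not affected by central subgroups. So we need only consider the first and third chains.

Choose Borel subgroups $\mathbf B_H\subset\mathbf B$ of $\mathbf H$ and $\mathbf G$. The orbits in question correspond to the $\mathbf G$-orbits on $\mathcal B_{\mathbf G}\times\mathbf G/\mathbf B_H$. By the Bruhat decomposition, it suffices that a maximal torus of $\mathbf B$ have finitely many orbits on $\mathbf B/\mathbf B_H$. Up to a finite map, this space is as follows. In the orthogonal cases $v_i,v_i'$ are hyperbolic pairs, and $\mathbf B$ stabilizes the flag defined by $v_1,\dots,v_k$.

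- For $GL_k>GL_{k-1}$, it is the set of vectors with nonzero last coordinate.
- For $SO_{2k}>SO_{2k-1}$, it is the set of vectors $\sum_{i<k}x_iv_i+av_k+a^{-1}v_k'$.
- For $SO_{2k+1}>SO_{2k}$, let $v_0$ be the remaining basis vector. The space is the set of linear forms equal to $1$ on $v_0$ and to $0$ on $v_1,\dots,v_k$.

In each case the diagonal torus acts on the $k$ free coordinates by independent characters. ∎

**Lemma 5.4.** *The chain (2) has bounded edge multiplicities.*

*Proof.* For $0\le j\le k$ put $N_{j,k}=S_jH_jH_{j+1}\cdots H_{k-1}\le S_k$, so that $N_{k,k}=S_k$. Iterating the description in Section 4.3, every irreducible character of $J_k$ is induced from a character $\sigma\omega_c\eta$ of some $N_{j,k+1}$ with $j\le k$. Here $\sigma\omega_c$ is pulled back from $J_j$, and $\eta$ is linear.

We have $J_k=S_kN_{j,k+1}$ and $S_k\cap N_{j,k+1}=N_{j,k}$. By Frobenius reciprocity and Mackey's formula, every edge multiplicity therefore has the form
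$$\langle\chi,\sigma\omega_c\eta\rangle_{N},\qquad N=N_{j,k},\quad\chi\in\operatorname{Irr}(S_k),\quad\sigma\in\operatorname{Irr}(S_j).$$
Let $\bar h$ be the image in $S_j$ of $h\in N$. By positivity and Lemma 5.1, this multiplicity is
$$O\Big(|N|^{-1}\sum_{h\in N}q^{d(h)}q^{d(\bar h)}|\omega_c(h)|\Big),\tag{4}$$
where $d(h)$ refers to $\mathbf S_k$ and $d(\bar h)$ to $\mathbf S_j$.

Let $\mathbf X$ be the variety of pairs consisting of a complete isotropic flag in $\mathbf V_j$ and a point of $\mathbf V_j/\mathbf L$, where $\mathbf L$ is the Lagrangian in the flag. The group $\mathbf N$ acts on $\mathbf X$ through its affine action on $\mathbf V_j$.

Suppose $c\ne0$ and $\omega_c(h)\ne0$. Then $h$ has a fixed point on $V_j$, and $|\omega_c(h)|=q^{e/2}$ with $e=\dim\ker(\bar h-1)$. For an $\bar h$-stable $\mathbf L$, the kernels of $\bar h-1$ on $\mathbf L$ and on $\mathbf V_j/\mathbf L$ have equal dimension by duality. So both dimensions are at least $e/2$. It follows that
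$$q^{d(\bar h)}|\omega_c(h)|\le q^{\dim\mathbf X^h}.$$

Finally, $\mathbf N$ has finitely many orbits on $\mathcal B_{\mathbf S_k}\times\mathbf X$. To see this, first move the flag in $\mathbf V_j$ to the standard one. Its stabilizer in $\mathbf N$ contains the standard maximal unipotent subgroup of $\mathbf S_k$. Use that subgroup to move the point of $\mathcal B_{\mathbf S_k}$ to one of the finitely many points fixed by the diagonal torus. Then use the diagonal torus of $\mathbf S_j$, which has finitely many orbits on $\mathbf V_j/\mathbf L$.

Lemma 5.2 now bounds (4). For $c=0$, replace $\mathbf X$ by its quotient $\mathcal B_{\mathbf S_j}$. ∎

## 6. Multiplication by Counting Matrices

We now prove Proposition 3.2, drawing on three known ideas. Point counts can be read modulo $p^k$ from coefficients of large powers of the defining polynomials, as in Harvey [Ha]. These coefficients satisfy many linear relations, by Bernstein's dimension count [Be]. Short recurrences lead to fast transforms, as shown in one variable in [DHR] and [DG]. We need a version in several variables that never divides by $p$.

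Let $K$ be the unramified extension of $\mathbb Q_p$ with residue field $\mathbb F_q$, and let $\mathcal O$ be its ring of integers. Let $F_1,\dots,F_e\in\mathcal O[x,z,y]$ be nonzero, where $x$ and $y$ each consist of $n$ variables. The number of polynomials, their degrees and the number of variables are bounded. Put
$$\Phi=F_1^{N_1}\cdots F_e^{N_e}.$$
Fix an exponent vector $c$. For $a\in\mathbb Z^n$, let $I(a)\in\mathcal O[y]$ be the coefficient of $x^az^c$ in $\Phi$. No constant below depends on $c$ or on the exponents $N_i\ge0$.

### 6.1. A dimension count

**Lemma 6.1.** *Let $B\subset\mathbb Z^n$ be a cube of side at most $T$, where $T\geq1$. The polynomials $y^\beta I(a)$, with $a\in B$ and $|\beta|\le T$, span a $K$-space of dimension $O(T^n)$.*

*Proof.* Write $u=(x,z)=(u_1,\dots,u_s)$ and $\partial_i=\partial/\partial u_i$. Let $M=K[u^{\pm1},y]$. Let $a_0$ be the largest corner of $B$, and put
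$$\phi=\Phi\,x^{-a_0}z^{-c}(u_1\cdots u_s)^{-1}.$$
Let $M_T$ be the span of the $u^\alpha y^\beta\partial^\gamma\phi$ with $|\alpha|+|\beta|+|\gamma|\le T$, all exponents being nonnegative. Then $\partial_iM_T\subseteq M_{T+1}$. Every element of $M_T$ is $\phi\,(u_1\cdots u_sF_1\cdots F_e)^{-T}$ times a polynomial of degree $O(T)$. So $\dim M_T=O(T^{s+n})$.

Let $h_i(T)$ be the dimension of the image of $M_T$ in $M^{(i)}=M/(\partial_1M+\dots+\partial_iM)$. We claim that
$$(T+1)\,h_i(T)\le h_{i-1}(2T).\tag{5}$$
The operators $u_i$ and $\partial=\partial_i$ act on $M'=M^{(i-1)}$. For $w\in M'$ we have $u_i^j\partial^jw\equiv(-1)^jj!\,w$ modulo $\partial M'$. Since $K$ has characteristic zero, $\ker\partial^j\subseteq\partial M'$.

Take elements $w_1,\dots,w_{h_i(T)}$ of the image of $M_T$ that are independent modulo $\partial M'$. A nontrivial relation among the $\partial^jw_l$, for $0\le j\le T$, would have the form $\partial^j(w+\partial w')=0$, with $w$ a nontrivial combination of the $w_l$. This would put $w$ in $\partial M'$, which is impossible. This proves (5).

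Applying (5) $s$ times gives $h_s(T)=O(T^n)$. Taking the coefficient of $(u_1\cdots u_s)^{-1}$ defines a map $M^{(s)}\to K[y]$. It sends $x^{a_0-a}y^\beta\phi\in M_{(n+1)T}$ to $y^\beta I(a)$. ∎

### 6.2. Local bases

**Lemma 6.2.** *There are bounded integers $r_0$ and $\Lambda\ge2$ with the following property. Each cube $B$ of side $t\geq1$ has points $a_1,\dots,a_r$, with $r\le r_0$, and polynomials $\Delta$ and $Q_j(a)$ in $\mathcal O[y]$ of degree at most $\Lambda t$, such that $\Delta\not\equiv0\pmod p$ and*

1. *$\Delta\,I(a)=\sum_jQ_j(a)I(a_j)$ for all $a\in B$;*
2. *if $\sum_{a\in B}\lambda_aI(a)=0$ with $\lambda_a\in K[y]$ of degree at most $t$, then $\sum_a\lambda_aQ_j(a)=0$ for all $j$.*

*Proof.* Let $V$ be the $K$-span of the $I(a)$ for $a\in B$. If $V=0$, take $r=0$ and $\Delta=1$. Call a list in $V$ *$T$-independent* if it has no nontrivial relation whose coefficients are polynomials of degree at most $T$. Let $r(T)$ be the greatest length of such a list.

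For $T\ge t$, Lemma 6.1 gives $r(T)\binom{T+n}{n}=O(T^n)$. So $r(T)\le r_0$ for a bounded integer $r_0\ge1$. The function $r(T)$ is nonincreasing. Hence some $T\in\{t,3t,\dots,3^{r_0}t\}$ satisfies $r(T)=r(3T)$. Call this value $r$, and choose a $3T$-independent list $g_1,\dots,g_r$.

Every $g\in V$ satisfies a relation $c_0g=\sum_jc_jg_j$, with coefficients of degree at most $T$ and $c_0\ne0$. Put
$$\epsilon(g)=(c_j/c_0)_j\in K(y)^r .$$
Cross-multiplying two or three such relations gives a relation of degree at most $3T$ among the $g_j$. Thus $\epsilon$ is well defined and $K$-linear.

Only finitely many irreducible polynomials occur in the denominators of $\epsilon(V)$. For each of them, the $g$ whose pole order is not maximal form a proper subspace of $V$. Since $K$ is infinite, some $g$ avoids all these subspaces. Its coefficient $c_0$, which we call $c_*$, is a common denominator for $\epsilon(V)$. So the vectors $E(a)=c_*\,\epsilon(I(a))$ have polynomial entries of degree at most $2T$. They span $K(y)^r$, and
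$$c_*I(a)=\sum_jE(a)_j\,g_j.\tag{6}$$

Define the valuation of a polynomial as the least $p$-adic valuation of its coefficients. Choose $a_1,\dots,a_r\in B$ so that $\det(E(a_1),\dots,E(a_r))$ has the least possible valuation $v$. Let $\Delta$ be $p^{-v}$ times this determinant. Let $Q_j(a)$ be the same expression with $a_j$ replaced by $a$. By minimality these polynomials lie in $\mathcal O[y]$, and $\Delta\not\equiv0\pmod p$. Their degrees are at most $\Lambda t$, where $\Lambda=2r_03^{r_0}$.

Cramer's rule and (6) give part 1. In part 2, the vector $\sum_a\lambda_aE(a)$ has degree at most $3T$, and by (6) it is a relation among the $g_j$. So it is zero, and part 2 follows from linearity of the determinant in one column. ∎

### 6.3. The recursion

**Lemma 6.3.** *Suppose $\deg\Phi\le N$, where $N\geq2$. Given elements $v_a\in\mathcal O/p^k$ for $a\in[0,N]^n$, the polynomial $\sum_av_aI(a)$ can be computed with $O(kN^n\log^3(kN))$ additions and multiplications in $\mathcal O/p^k$, using precomputed constants.*

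*Proof.* Enclose $[0,N]^n$ in a cube whose side is $O(N)$ and a power of $\Lambda$, and extend $v$ by zero. Subdivide each cube into $\Lambda^n$ equal cubes, down to side $1$. For each cube $B$ in this tree, we compute the polynomials
$$V_{B,j}=\sum_{a\in B}v_aQ_{B,j}(a).$$
At a leaf this takes a bounded number of operations.

Let $B$ have side $t$, and let $B'$ be a child with distinguished points $a'_j$. Part 1 of Lemma 6.2 for $B'$ is a relation of degree at most $t$. Applying part 2 for $B$ to it, and summing against the $v_a$, gives
$$\Delta_{B'}\sum_{a\in B'}v_aQ_{B,i}(a)=\sum_jV_{B',j}\,Q_{B,i}(a'_j).$$
So the $V_{B,i}$ are obtained from the data of the children by boundedly many additions, multiplications and exact divisions of polynomials of degree $O(t)$. At the root we finish in the same way, using $\Delta\sum_av_aI(a)=\sum_jV_jI(a_j)$.

A Kronecker substitution turns these into operations on polynomials of degree $O(t^n)$ in one variable $Y$, and each divisor $\Delta$ remains nonzero modulo $p$. Write
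$$\Delta=Y^{i_0}(\Delta_0+p\Delta_1),$$
where $\Delta_0\in\mathcal O[Y]$ has a unit constant term and $\Delta_1\in Y^{-i_0}\mathcal O[Y]$. In $(\mathcal O/p^k)((Y))$, the element $\Delta$ has the inverse
$$Y^{-i_0}\sum_{i<k}(-p\Delta_1)^i\Delta_0^{-i-1},$$
whose pole has order at most $ki_0$. An exact division is therefore one multiplication by a precomputed truncation of length $O(kt^n)$.

By [CK], each cube of side $t$ costs $O(kt^n\log^2(kN))$ operations. There are $O((N/t)^n)$ such cubes, and $O(\log N)$ levels. ∎

### 6.4. Proof of Proposition 3.2

The transpose of a counting matrix is a counting matrix, and its entries are at most $q^{O(1)}$. So it suffices to bound the cost of applying one such matrix $A$.

*The case $X=Y=\mathbb F_q^n$.* Let $A(y,x)$ count the $z$ at which the reductions of $F_1,\dots,F_e$ modulo $p$ all vanish. Splitting the input into signs and digits reduces the problem to $O(b)$ exact products $Av$, where $v$ has integer entries in $[0,2q]$. The entries of $Av$ lie in $[0,p^k)$ for some $k=O(\log q)$. So it suffices to compute them modulo $p^k$.

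For $\xi\in\mathcal O$, the element $(1-\xi^{k(q-1)})^k$ is congruent modulo $p^k$ to $1$ if $p\mid\xi$, and to $0$ otherwise. Write $[\,\cdot\,]$ for the Teichmüller lift. Then
$$(Av)(y)\equiv\sum_{x,z}v(x)\prod_i\Big(1-F_i([x],[z],[y])^{k(q-1)}\Big)^k\pmod{p^k}.$$
Expanding the product gives $(k+1)^e$ multiples of polynomials $\Phi$ of the form considered above, each of degree at most $N=O(k^2q)$. For one of them, write $I_c(a)$ for the coefficient of $x^az^c$. Its contribution is
$$\sum_c\Big(\sum_z[z]^c\Big)\sum_av_a\,I_c(a)([y]),\qquad v_a=\sum_xv(x)[x]^a .$$

The sum over $z$ vanishes unless $q-1$ divides every coordinate of $c$. So only $k^{O(1)}$ vectors $c$ contribute. Lemma 6.3 computes each sum over $a$ as a polynomial in $y$. Computing the $v_a$, and evaluating the result at all points $[y]$, amount to Fourier transforms of length $q-1$ over $\mathcal O/p^k$ along each axis. The identity $ij=\binom{i+j}2-\binom i2-\binom j2$ reduces these to polynomial multiplications, as in [Bl].

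In all there are $\tilde O(q^n)$ operations in $\mathcal O/p^k$, and each takes $\tilde O(1)$ gates.

*The general case.* We isolate points by hashing, in the manner of [VV]. On the affine space containing $X$, choose a random affine map $\phi$ to $\mathbb F_q^n$ and random affine functions $L_1,\dots,L_h$. Put
$$w(x)=\prod_{i=1}^h\#\{z:z^2+z=L_i(x)\}.$$
The probability $\vartheta$ that $w(x)\ne0$ lies between $2^{-h}$ and $(2/3)^h$. Choose a bounded $h$ with $\vartheta|X|\le q^n/2$.

Call $x$ *isolated* if it is the only point of $X$ in its $\phi$-fibre at which $w$ is nonzero. By pairwise independence, a given $x$ is isolated with probability at least $\vartheta/2$. So $X$ can be partitioned into $O(\log q)$ parts, each consisting of points isolated by one pair $(\phi,w)$. Do the same for $Y$, with pairs $(\phi',w')$.

For each choice of the two pairs,
$$A'(\eta,\xi)=\sum_{y\in Y,\ \phi'(y)=\eta}\ \ \sum_{x\in X,\ \phi(x)=\xi}w'(y)A(y,x)w(x)$$
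is a counting matrix on $\mathbb F_q^n\times\mathbb F_q^n$. The corresponding block of $A$ is a submatrix of $A'$ with its rows and columns rescaled. Hence $A$ consists of $O(\log^2q)$ blocks, each of them $n$-fast. ∎

## 7. Further Directions

Proposition 3.2 is the only step that leaves complex linear arithmetic. A version of it for complex straight-line programs would give $C(G)\le|G|^{1+o(1)}$ for all classical groups by the same proof. We do not know whether such a version holds. We have also not bounded the time needed to construct the circuits, and the constants here are far too large for practical use.

For the exceptional groups it would be desirable to remove the padding. It would also be desirable to treat characteristics $2$, $3$ and $5$, including the Suzuki and Ree groups. In bad characteristic, our method needs a replacement for the bounded multiplicity statement used in Step 1 of Section 4.5.

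Finally, [MRW] also treats homogeneous spaces $G/G_j$. To obtain a bound near $|G/G_j|$ by the present method, one would have to show that the representations occurring there are described by families of correspondingly smaller width.

## References

[AA] A. Aizenbud and N. Avni. Bounds on multiplicities of spherical spaces over finite fields. *J. Pure Appl. Algebra* 223, 2019.

[Ba] U. Baum. Existence and efficient construction of fast Fourier transforms on supersolvable groups. *Comput. Complexity* 1, 1991.

[Be] I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6, 1972.

[Bl] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.

[BSS] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[Ch] Q. Cheng. Quasi-linear Fourier transforms for solvable groups and for $SL_2(\mathbf F_q)$. arXiv:2612.42441.

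[CK] D. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Inform.* 28, 1991.

[Cl] M. Clausen. Fast generalized Fourier transforms. *Theoret. Comput. Sci.* 67, 1989.

[CT] J. Cooley and J. Tukey. An algorithm for the machine calculation of complex Fourier series. *Math. Comp.* 19, 1965.

[DG] C. De Sa, A. Gu, R. Puttagunta, C. Ré and A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. arXiv:1611.01569.

[DHR] J. Driscoll, D. Healy and D. Rockmore. Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. *SIAM J. Comput.* 26, 1997.

[DL] P. Deligne and G. Lusztig. Representations of reductive groups over finite fields. *Ann. of Math.* 103, 1976.

[Ge] P. Gérardin. Weil representations associated to finite fields. *J. Algebra* 46, 1977.

[GM] M. Geck and G. Malle. *The Character Theory of Finite Groups of Lie Type: A Guided Tour.* Cambridge University Press, 2020.

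[Ha] D. Harvey. Computing zeta functions of arithmetic schemes. arXiv:1402.3439.

[HU] C. Hsu and C. Umans. A new algorithm for fast generalized DFTs. arXiv:1707.00349.

[KU] K. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40, 2011.

[L1] G. Lusztig. *Characters of Reductive Groups over a Finite Field.* Ann. of Math. Studies 107, 1984.

[L2] G. Lusztig. A unipotent support for irreducible representations. *Adv. Math.* 94, 1992.

[MR] D. Maslen and D. Rockmore. Separation of variables and the computation of Fourier transforms on finite groups, I. *J. Amer. Math. Soc.* 10, 1997.

[MRW] D. Maslen, D. Rockmore and S. Wolff. Separation of variables and the computation of Fourier transforms on finite groups, II. arXiv:1512.02445.

[OA] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

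[Sh] S. Shechter. Bounds on multiplicities of spherical spaces over finite fields: the general case. Preprint, 2019.

[Sp] N. Spaltenstein. *Classes unipotentes et sous-groupes de Borel.* Lecture Notes in Math. 946, Springer, 1982.

[Ta] J. Taylor. Generalised Gelfand–Graev representations in small characteristics. arXiv:1408.1643.

[Tr] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[Um] C. Umans. Fast generalized DFTs for all finite groups. arXiv:1901.02536.

[VV] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
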